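# Discretizing Polytopal Stochastic Games without Listing the Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro and D'Argenio proved that a polytopal stochastic game has the same values as the finite game played on the vertices of its polytopes. With $m$ inequalities and a fixed number $d$ of successors per polytope, that game can have order $m^{\lfloor (d-1)/2\rfloor}$ actions. We construct an exactly equivalent finite turn-based game of size $m\,(2^d b)^{O(d)}$, where $b$ is the bit length of the integer coefficients. For fixed $d$ and polynomially bounded coefficients this is $m\,(\log m)^{O(1)}$, and the description length is optimal up to polylogarithmic factors. The new game has hidden states, which the objectives ignore. It does not depend on the objective, and it preserves the value of every bounded Borel objective and every nonnegative total reward, with no stopping or irreducibility assumption.

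## 1 Introduction

The transition probabilities of a stochastic system are often known only through linear constraints. The *polytopal stochastic games* (PSGs) of Castro and D'Argenio [6] model this situation for two players. The owner of a state chooses a polytope of distributions, and then a distribution in it.

The main theorem of [6] states that PSGs are determined and have the same values as their *extreme interpretation*, the finite game in which only vertices may be chosen. It covers reachability, discounted reward, total reward in stopping games, and average reward in irreducible games.

The extreme interpretation is turn-based, exact, and independent of the objective. Its drawback is its size. For fixed $d$, a polytope of distributions over $d$ successors with $m$ inequalities can have order $m^{\lfloor (d-1)/2\rfloor}$ vertices, even when its coefficients have $O(\log m)$ bits.

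We show that these three properties can be kept with a size that is **linear in $m$**. If the coefficients are integers of $b$ bits, Theorem 1 gives an equivalent finite turn-based game of size
$$m\cdot(2^d b)^{O(d)}.$$
For fixed $d$ and $b=m^{o(1)}$, the exponent of $m$ thus falls from $\lfloor (d-1)/2\rfloor$ to $1+o(1)$. The equivalence holds for all bounded Borel objectives and for nonnegative total rewards, without the side conditions of [6].

Two restrictions should be kept in mind. First, one move of the PSG becomes a passage through hidden states, and only the original states count for the objective, including for discounting and averaging. Second, the size bound is an improvement only when $m$ is large compared with $2^db$. For any individual polytope one remains free to list the vertices instead.

*Related work.* Reductions to turn-based games through vertices were given for robust Markov decision processes by Chatterjee et al. [7] and by Meggendorfer, Weininger and Wienhöft [16]. Asadi et al. [2] use this reduction for parity objectives, and develop a policy iteration that avoids building it. Suilen and Pérez [17] solve discounted $(s,a)$-rectangular robust MDPs given by halfspaces in polynomial time. They also reduce the $s$-rectangular discounted threshold problem to *concurrent* games in polynomial time. These results of [17] concern a given objective. Ours concerns a single turn-based model for all objectives, and we claim no faster algorithm for an individual one. For general polytopes we know of no earlier exact model of this kind that improves on the vertex bound.

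Our proof draws on several known ideas.

- Simulating negation around a monotone baseline is in the spirit of Berkowitz's slice functions [5] and of Hrubeš [11].
- Extracting digits by piecewise linear maps, folding, and using shifted grids come from the theory of neural networks [4, 18, 19]. Norm-constrained min/max networks are studied in [1].
- Removing one coordinate at a time by simultaneous Diophantine approximation is due to Frank and Tardos [9].
- The passage from one move to Borel objectives is Martin's argument [15]; see also [14].

The new step is an *exact* circuit for the support function of a polytope, with size linear in $m$ and amplification bounded in terms of $d$ alone (Proposition 3).

*Outline of the paper.* Section 2 gives an example and Section 3 fixes notation. Section 4 introduces gadgets and circuits. Section 5 contains the construction and the main theorem. Proofs that are only sketched in the text are given in full in the Appendix.

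## 2 Rigoborto lends a hand

We borrow the two robots of [6]: Roborta maximizes and Rigoborto minimizes. Suppose Roborta moves left, ahead or right with probabilities $v_l,v_a,v_r$. Writing $w_1=3v_l-1$ and $w_2=3v_r-1$, she may choose any distribution in the octagon
$$|w_1|\le \tfrac23,\qquad |w_2|\le\tfrac23,\qquad |w_1|+|w_2|\le1 .$$
Let $x_l,x_a,x_r$ be the values of the successors. Put $o=(x_l+x_a+x_r)/3$, $p=(x_l-x_a)/3$ and $q=(x_r-x_a)/3$. Then $v\cdot x=o+w_1p+w_2q$, so the move is worth
$$o+\tfrac23\max(|p|,|q|)+\tfrac13\min(|p|,|q|).$$

This formula can be played as a game. Each of $o\pm p$ and $o\pm q$ is the expectation of $x$ under a fixed distribution. Letting Roborta pick the sign gives states worth $o+|p|$ and $o+|q|$. With probability $2/3$ she chooses between these two states, and with probability $1/3$ Rigoborto does. The value is right for every $x$, although no action is a vertex of the octagon.

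Had Rigoborto picked the sign, we would have obtained $o-|p|$. So a pair of states worth $o\pm y$ can carry a signed number $y$, and we can compute with such numbers. However, we cannot amplify them. No game is worth $o+2p$, because that expression decreases in $x_a$. Our task will be to solve linear programs with very little amplification.

## 3 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm, $\operatorname{dist}$ is the associated distance, and $\operatorname{med}$ is the median of three numbers. Constants hidden in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ are absolute. The *support function* of a polytope $P$ is $h_P(x)=\max_{v\in P}v\cdot x$.

A PSG $\mathcal K=(S,(S_\Box,S_\Diamond),\Theta)$ has a finite set of states, split between the maximizer $\Box$ and the minimizer $\Diamond$. Each $\Theta(s)$ is a nonempty finite set of nonempty polytopes of distributions on $S$. In the *interpretation* $\mathcal G_{\mathcal K}$, the owner of $s$ picks $K\in\Theta(s)$ and $\mu\in K$, and the next state is drawn from $\mu$. Strategies may randomize and depend on the history. The *Bellman operator* at $s$ is
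$$B_s(x)=\max_{K\in\Theta(s)}h_K(x)\quad(s\in S_\Box),\qquad B_s(x)=-\max_{K\in\Theta(s)}h_K(-x)\quad(s\in S_\Diamond).$$

Each $K$ is given as the set of distributions on a specified set of at most $d$ states that satisfy $m_K\ge1$ non-strict linear inequalities. All coefficients are integers of absolute value at most $2^b$, and $d,b\ge2$. We put $m=\sum_s\sum_{K\in\Theta(s)}m_K$.

An *objective* is either a bounded Borel function $f\colon S^\omega\to\mathbb R$ or a total reward $f(s_0s_1\dots)=\sum_i r(s_i)\in[0,\infty]$ with $r\ge0$. The first kind includes reachability, $\omega$-regular properties, discounted reward, and lower or upper average reward.

A *finite game* is a turn-based stochastic game with finitely many states and actions. Its *size* is the number of states plus the number of transitions of positive probability. A *chance state* is a state with one action.

We use the following results.

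- **(F1)** (Cramer's rule.) If a polytope in $\mathbb R^d$ is defined with integer coefficients bounded by $2^\beta$, the coordinates of each vertex have a common denominator at most $d!\,2^{d\beta}$.
- **(F2)** (Dirichlet.) For $w\in\mathbb R^k$ and an integer $Q\ge1$, there are an integer $1\le q\le Q^k$ and a point $z\in q^{-1}\mathbb Z^k$ with $\|w-z\|\le1/(qQ)$.
- **(F3)** [12] An integer solution of a rational system of linear inequalities in $k$ variables can be found, or shown not to exist, in time $k^{O(k)}$ times a polynomial in the input length.
- **(F4)** [10, Ch. 6] Given a separation oracle, a linear function can be maximized exactly over a nonempty rational polytope. The time is polynomial in the dimension, the length of the objective, and a bound on the length of a single defining inequality.
- **(F5)** [13, Thm. 20.5] Infinite games of perfect information with Borel winning sets are determined, for arbitrary discrete sets of moves.

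We also use the standard uniform simulation of an algorithm with running time $t$ by Boolean circuits of size $t^{O(1)}$ [3].

## 4 Gadgets and Circuits

**Definition 1.** A *gadget* is a finite game with an entry state and a set $T$ of absorbing exits, which is reached almost surely from every state under all strategies. Its *value* at $x\in\mathbb R^T$ is the value at the entry when exit $t$ pays $x_t$.

An *expansion* of $\mathcal K$ consists of one gadget for each $s\in S$, whose entry is identified with $s$ and whose exits are identified with states of $S$. All other states are *hidden*. The *trace* $\operatorname{tr}$ of a play is its subsequence of states in $S$. The expansion is *faithful* if the gadget of $s$ has value $B_s(x)$ for all $s$ and $x$.

As in every stopping game, the optimality equations of a gadget have a unique solution. This solution is the value, and both players have optimal memoryless deterministic strategies [8]. The extreme interpretation is a faithful expansion without hidden states.

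**Proposition 1.** *Let $\mathcal D$ be a faithful expansion of $\mathcal K$. For every objective $f$ and every initial state in $S$, the game $\mathcal G_{\mathcal K}$ with payoff $f$ and the game $\mathcal D$ with payoff $f\circ\operatorname{tr}$ are determined and have the same value.*

*Proof (sketch).* Martin's auxiliary game depends only on $f$ and the operators $B_s$. Its winning strategies can be carried out in either game. Total rewards are handled by value iteration. ∎

It remains to build small gadgets with value $h_K$. We describe them by circuits.

**Definition 2.** A *circuit* is an acyclic network with real inputs and the following gates: rational constants, rational linear combinations, $\min$, $\max$, and *loop gates*. A loop gate has positive rational weights $\lambda_1,\dots,\lambda_n$ with sum $1/2$. It maps $y_0,\dots,y_n$ to the unique solution of
$$y=\tfrac12y_0+\sum_{i=1}^n\lambda_i\min(y,y_i).$$
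The *gain* $\gamma$ is defined recursively:

- an input has gain $1$, and a constant $c$ has gain $|c|$;
- a gate $\sum_i\alpha_iy_i$ has gain $\sum_i|\alpha_i|\gamma(y_i)$;
- a min, max or loop gate has the largest gain of its arguments.

The gain of a circuit is the gain of its output. Its size is its number of gates and wires.

The loop equation has a unique solution because its right side is a contraction in $y$. Substituting circuits of gain at most $G'$, with $G'\ge1$, into a circuit of gain $G$ gives gain at most $GG'$. All gates other than constants commute with multiplication by a nonnegative scalar.

**Proposition 2.** *Let $\mu$ be a rational distribution on $d$ exits, and put $u_i(x)=\mu_i(x_i-\mu\cdot x)$. If $g$ is computed by a circuit without constants, of size $Z$ and gain at most $1$, then some gadget of size $O(Z+d^2)$ has value $\mu\cdot x+g(u(x))$.*

*Proof (sketch).* As in Section 2, each gate $y$ is represented by two states, worth $\mu\cdot x\pm y/\gamma(y)$. ∎

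## 5 Discretizing with Few States

We first show that circuits of constant gain can run arbitrary Boolean computations on the position of their input, provided the output is small.

On $[-8,8]$ we have $\operatorname{dist}(t,16\mathbb Z)=|t|$. Moreover,
$$\operatorname{dist}(t,\tau\mathbb Z)=\min\big(\operatorname{dist}(t,2\tau\mathbb Z),\ \tau-\operatorname{dist}(t,2\tau\mathbb Z)\big).\tag{1}$$
So for every power of two $\tau\le16$, the function $\operatorname{dist}(t,\tau\mathbb Z)$ on $[-8,8]$ has a circuit of size $O(\log(32/\tau))$. Its gain is at most $1+8+4+\dots\le17$.

Fix an integer $J\geq 1$. A *scale* is a number $\rho=2^{-i}$ with $0\le i\le J$. A *grid* of scale $\rho$ is a set
$$\Gamma=\rho(a+2\mathbb Z^k),\qquad a\in\{0,\tfrac12,1,\tfrac32\}^k .$$
The *cell* of $c\in\Gamma$ is $\{w:\|w-c\|\le\rho/2\}$. The cells of one grid are disjoint. Every point lies within $\rho/4$ of a point of one of the $4^k$ grids of scale $\rho$. We consider only grid points whose cells meet $[-1,1]^k$.

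A *table* on $\Gamma$ assigns a rational $\alpha(c,\theta)\in[-1,1]$ to each grid point $c$ and parameter string $\theta\in\{-1,1\}^p$. A rational-valued function of $(c,\theta)$ has *cost* $(T,R)$ if a Boolean circuit of size $T$ computes it as a fraction of $R$-bit integers.

**Lemma 1.** *For every table $\alpha$ of cost $(T,R)$ on a grid of scale $\rho$, there is a circuit of gain $O(1)$ and size $O(T)+\operatorname{poly}(k,J,R)$ with the following property. On input $(w,\theta)$, with $w\in[-1,1]^k$ in the cell of $c$, it outputs exactly $\rho\,\alpha(c,\theta)$.*

*Proof (sketch).* By (1), the Gray code of $c$ is available as the signs of numbers of magnitude at least $\rho/2$. Boolean gates act on these signs without increasing the gain. A loop gate divides the numerator by the denominator. ∎

Let $\chi$ be a table with values in $\{0,1\}$, and let $L_\chi$ be its circuit from Lemma 1. We define the *mask*
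$$M_\chi(w)=\max\big(0,\ \min(L_\chi(w),\ \rho/2-\operatorname{dist}(w,\Gamma))\big).$$
It has gain $O(1)$. For $w\in[-1,1]^k$, it equals $\rho/2-\|w-c\|$ if $w$ is in the cell of a point $c$ with $\chi(c,\theta)=1$, and it equals $0$ otherwise.

Next we produce outputs of unit size. Adding one correction per scale would make the gain grow with $J$, so we combine the scales by medians.

**Lemma 2.** *Let the functions $\varphi_\theta\colon\mathbb R^k\to\mathbb R$ be $1$-Lipschitz and bounded by $1$ in absolute value on $[-1,1]^k$. Suppose their values on each grid have cost $(T,R)$. Then some circuit of gain $O(1)$ and size $4^k\,T\operatorname{poly}(k,J,R)$ approximates $\varphi_\theta(w)$ within $2^{1-J}$ for all $w\in[-1,1]^k$.*

*Proof (sketch).* Masks supply the Gray code of the output, each digit with sufficient magnitude. The output is then unfolded, starting from its last digit. ∎

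For support functions, the remaining error can be removed altogether.

**Proposition 3.** *There is an absolute integer $C$ with the following property. Let $P\subseteq\{v\in\mathbb R^d:\sum_i|v_i|\le1\}$ be a nonempty polytope defined by $n$ inequalities with integer coefficients bounded by $2^\beta$, where $\beta\ge2$. Then $h_P$ is computed exactly on $\mathbb R^d$ by a circuit without constants, of gain at most $2^{Cd}$ and size $n\,(2^d\beta)^{O(d)}$.*

*The coefficients of the circuit and the gains of its gates are dyadic numbers of $\operatorname{poly}(d,\beta)$ bits. The circuit can be built in time polynomial in the size bound.*

*Proof (sketch).* Normalize the input $u$ so that $\|u\|=1$. By (F2), there is a nearby rational point $z$ such that $h_P(u)=h_P(z)+h_F(u-z)$ for a face $F$, and $u-z$ has a zero coordinate. We look up $z$ and $F$ by Lemma 1 and recurse on $u-z$. The number $h_P(z)$ is too large to be looked up, but its residue modulo a tiny period is not. This gives $h_P(u)$ modulo that period, and Lemma 2 resolves the ambiguity. ∎

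A gain of $2^{Cd}$ is harmless if the polytope is narrow enough. We therefore cover the vertices of $K$ by narrow pieces, whose number is bounded independently of $m_K$.

**Proposition 4.** *For each polytope $K$ of $\mathcal K$ there is a gadget with value $h_K$, of size $m_K(2^db)^{O(d)}$, whose probabilities are rationals of $\operatorname{poly}(d,b)$ bits. It can be built in time polynomial in the size bound.*

*Proof.* Put $G=2^{Cd}$, $\nu=\lceil\log_2(dG)\rceil$ and $E=\lceil\log_2(d!\,2^{db})\rceil$. By (F1), every coordinate of a vertex of $K$ lies in $\{0\}\cup[2^{-E},1]$. Cover this set by $\{0\}$ and the intervals
$$[\,i2^{-e},(i+1)2^{-e}\,],\qquad 2^\nu\le i<2^{\nu+1},\quad \nu<e\le\nu+E .$$
A *box* is a product of such sets, one for each successor. There are at most $(1+2^\nu E)^d=(2^db)^{O(d)}$ boxes. Every vertex of $K$ lies in a box. Hence $h_K=\max_{K'}h_{K'}$, where $K'$ ranges over the nonempty intersections of $K$ with a box.

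Fix such a $K'$, and compute a vertex $\mu$ of it. For $v\in K'$, put $w_i(v)=(v_i-\mu_i)/\mu_i$ if $\mu_i>0$. If $\mu_i=0$ then $v_i=0$, and we put $w_i(v)=0$. The endpoints of each interval have ratio at most $1+2^{-\nu}$, so $|w_i(v)|\le1/(dG)$.

Therefore $P=\{G\,w(v):v\in K'\}$ satisfies the hypotheses of Proposition 3, with $n=m_K+O(d)$ and $\beta=\operatorname{poly}(d,b)$. Since $\sum_i(v_i-\mu_i)=0$, we have $v\cdot x=\mu\cdot x+w(v)\cdot u(x)$, with $u$ as in Proposition 2. Thus
$$h_{K'}(x)=\mu\cdot x+\tfrac1G\,h_P(u(x)).$$
The circuit for $h_P/G$ has gain at most $1$, so Proposition 2 gives a gadget for $h_{K'}$. Its probabilities are obtained from $\mu$, the coefficients and the gains by a constant number of arithmetic operations each. Finally, add a $\Box$-state that chooses $K'$. ∎

We can now state the main result.

**Theorem 1.** *Let $\mathcal K$ be a PSG given by $m$ inequalities with integer coefficients bounded by $2^b$, in which each polytope involves at most $d$ successors. There is a finite turn-based game $\mathcal D_{\mathcal K}$, an expansion of $\mathcal K$, of size*
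$$m\cdot(2^db)^{O(d)},$$
*such that for every $s\in S$, and every $f$ that is a bounded Borel function or a nonnegative total reward,*
$$\inf_{\pi_\Diamond}\sup_{\pi_\Box}\mathbb E_{\mathcal G_{\mathcal K},s}[f]=\inf_{\pi_\Diamond}\sup_{\pi_\Box}\mathbb E_{\mathcal D_{\mathcal K},s}[f\circ\operatorname{tr}]=\sup_{\pi_\Box}\inf_{\pi_\Diamond}\mathbb E_{\mathcal D_{\mathcal K},s}[f\circ\operatorname{tr}]=\sup_{\pi_\Box}\inf_{\pi_\Diamond}\mathbb E_{\mathcal G_{\mathcal K},s}[f].$$
*The probabilities of $\mathcal D_{\mathcal K}$ are rationals of $\operatorname{poly}(d,b)$ bits. The game can be computed in time polynomial in the input length and the size bound.*

*Proof.* At $s\in S_\Box$, let $\Box$ choose among the gadgets of Proposition 4 for $K\in\Theta(s)$. The resulting gadget has value $B_s$.

At $s\in S_\Diamond$, build the same gadget and then exchange the owners of all its states. This turns a value function $V(x)$ into $-V(-x)$, so the value is again $B_s$.

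The expansion is faithful, and Proposition 1 gives the equalities. The bounds follow by summing over the polytopes. ∎

Proposition 1 also applies to the extreme interpretation, so that game has the same values too. More generally, it allows any of the gadgets to be replaced by a list of vertices.

**Corollary 1.** *The size of $\mathcal D_{\mathcal K}$ is*

1. *$m\,(\log m)^{O(1)}$ if $d$ is fixed and $b=O(\log m)$, where the exponent of the logarithm depends on $d$;*
2. *$m^{1+o(1)}$ if $d$ is fixed and $b=m^{o(1)}$, or if $d=o(\sqrt{\log m})$ and $b=(\log m)^{O(1)}$;*
3. *at most $2^{O(d^2)}\,mW$ in all cases, where $W=2^b$ bounds the coefficients.*

*Proof.* Items 1 and 2 follow by substitution. Item 3 uses $b^n\le(2n)^n\,2^b$ with $n=O(d)$. ∎

By item 3, discretization is fixed-parameter tractable in $d$ when the coefficients are written in unary.

The extreme interpretation satisfies none of these bounds in general. Let $d=2k+1$, and constrain each of $k$ disjoint pairs of probabilities to the polygon with vertices $(i/(dn),\,i^2/(dn^2))$, $1\le i\le n$. This takes $m=kn$ inequalities with $b=O(\log m)$, and it produces $(m/k)^k$ vertices. If $d$ grows slowly with $m$, this is superpolynomial, while $\mathcal D_{\mathcal K}$ has almost linear size.

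The linear dependence on $m$ cannot be improved.

**Proposition 5.** *Fix any encoding of expansions by bit strings. For every $n\ge3$ there is a PSG with four states, $d=3$, $m=n+3$ and $b=O(\log n)$, such that every expansion satisfying the equalities of Theorem 1 needs at least $n$ bits.*

*Proof.* Take one $\Box$-state with a single polytope $K$ over three absorbing states. In its first two coordinates, let $K$ be the convex hull of $n$ of the $2n$ points $(i/(4n),\,i^2/(8n^2))$, $1\le i\le2n$. This gives $\binom{2n}{n}\ge2^n$ different polygons, each with $n$ edges.

The objective $f(s_0s_1\dots)=x(s_1)$ has value $h_K(x)$, and $h_K$ determines $K$. So different polygons need different expansions. There are fewer than $2^n$ strings of length less than $n$. ∎

## 6 Concluding remarks

The number of vertices does not determine how large an equivalent turn-based game must be. When the polytopes have few successors and moderate coefficients, the number of inequalities is the right measure, up to lower-order factors.

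The constants in our construction are large, and we do not propose it as an implementation. We do not know whether the factor $b^{O(d)}$ can be replaced by a polynomial of fixed degree, which would give fixed-parameter tractability for binary coefficients as well. Nor do we know whether the factor $2^{O(d^2)}$ can be lowered to $d^{O(d)}$.

## A Full proofs

### Proof of Proposition 1

A *round* is the passage from one state of $S$ to the next. Both games have the following property. For every $s\in S$ and $x\in\mathbb R^S$, player $\Box$ can play a round from $s$ so that the expectation of $x$ at the next state is at least $B_s(x)$, whatever $\Diamond$ does. Likewise, $\Diamond$ can keep it at most $B_s(x)$. These round strategies can be taken from a finite set: vertices in $\mathcal G_{\mathcal K}$, and memoryless deterministic strategies in a gadget.

We show that this property determines the value. Note that $B_s$ is monotone and commutes with adding constants, and that $B_s(0)=0$.

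*Bounded Borel objectives.* We follow [15]. After rescaling, assume $0\le f\le1$. For $v\in[0,1]$, consider the following game, started at $s_0$ with $v_0=v$. At stage $n$, player I picks $x_n\in[0,1]^S$ with $B_{s_n}(x_n)\ge v_n$. Player II then picks $s_{n+1}\in S$, and we set $v_{n+1}=x_n(s_{n+1})$. Player I wins if $\liminf v_n\le f(s_0s_1\dots)$. By (F5), one of the players has a winning strategy.

Suppose I has one. Player $\Box$ feeds it the states of the trace, and plays round $n$ optimally for $x_n$. Then $(v_n)$ is a bounded submartingale. Its almost sure limit is at most $f$, so $\mathbb E[f]\ge v$.

Suppose II has one. It never answers $x$ with a state $t$ such that $x(t)=0$, since I could then win by playing $0$ forever. At a position consistent with this strategy, put
$$y(t)=\inf\{x(t): x\text{ is legal and is answered by }t\},\qquad\inf\emptyset=1 .$$
We claim that $B_{s_n}(y)\le v_n$. Otherwise $x=\max(y-\delta,0)$ is legal for some $\delta>0$. Its answer $t$ satisfies $x(t)\ge y(t)$, which forces $x(t)=0$, a contradiction.

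Fix $\eta>0$. Player $\Diamond$ plays round $n$ optimally for $y$ and observes the next state $t$. If some legal move is answered by $t$, she extends the position by such a move with $x(t)\le y(t)+\eta2^{-n-1}$. If not, she sets $v_j=1$ for all $j>n$ and plays arbitrarily. Then $\mathbb E[v_n]\le v+\eta$ for all $n$, and $f\le\liminf v_n$ on every infinite trace. Fatou's lemma gives $\mathbb E[f]\le v+\eta$.

Player I wins for $v=0$. It follows that both stochastic games have the value $\sup\{v:\text{I wins}\}$.

*Total reward.* Let $v^0=0$ and $v^{n+1}(s)=r(s)+B_s(v^n)$. These vectors increase to some $v\in[0,\infty]^S$. By induction, $\Box$ can secure expected reward $v^n(s)$ on the first $n$ states of the trace. So the lower value is at least $v(s)$.

At each $s$, one of the finitely many round strategies of $\Diamond$ is optimal for infinitely many $v^n$. By monotone convergence, it ensures $r(s)+\mathbb E[v(\text{next state})]\le v(s)$. If she always uses these strategies, every partial sum of rewards has expectation at most $v(s_0)$, and hence so does the total. ∎

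### Proof of Proposition 2

Write $o=\mu\cdot x$. A chance state that exits according to $\mu$ is worth $o$; call it the *centre*. For each gate $y$ we create states $y^+$ and $y^-$, intended to be worth $o\pm y/\gamma(y)$. A gate of gain $0$ is identically zero, and both of its states are taken to be the centre.

A state worth $o+z$ can be *attenuated* to $o+\lambda z$ for any $\lambda\in[0,1]$: move to it with probability $\lambda$, and to the centre otherwise.

- **Inputs.** The state $u_i^\pm$ exits according to $(1\mp\mu_i)\mu\pm\mu_i\delta_i$, where $\delta_i$ is the Dirac distribution at $i$. This vector has sum $1$ and is nonnegative; in particular, its $i$-th entry for the lower sign is $\mu_i^2$. The expectation of $x$ under it is $o\pm u_i$.
- **Linear gates.** For $y=\sum_i\alpha_iy_i$, the state $y^\pm$ moves to $y_i^{\pm\operatorname{sgn}\alpha_i}$ with probability $|\alpha_i|\gamma(y_i)/\gamma(y)$.

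For the remaining gates, first attenuate the states of each argument $y_i$ by $\gamma(y_i)/\gamma(y)$. This gives states $\tilde y_i^\pm$ worth $o\pm y_i/\gamma(y)$.

- **Min and max.** For a minimum, $\Diamond$ chooses among the $\tilde y_i^+$ at $y^+$, and $\Box$ chooses among the $\tilde y_i^-$ at $y^-$. For a maximum, the owners are exchanged.
- **Loop gates.** The state $y^+$ moves to $\tilde y_0^+$ with probability $1/2$. With probability $\lambda_i$ it moves to a state where $\Diamond$ chooses between $y^+$ and $\tilde y_i^+$. The state $y^-$ is built in the same way, with negative superscripts and with $\Box$ choosing.

The entry is the positive state of the output, attenuated by the gain of the output.

The only cycles among non-exit states lie within loop gates, and each pass leaves the loop with probability at least $1/2$. So the result is a gadget. The intended values satisfy its optimality equations, and are therefore its values. ∎

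### Proof of Lemma 1

Let $\Gamma=\rho(a+2\mathbb Z^k)$, and let $w\in[-1,1]^k$ lie in the cell of $c$.

*Reading the cell.* Put $t_l=w_l-\rho(a_l+1)+4\in(0,8)$. This shift sends $c_l$ to an odd multiple of $\rho$. Hence $\operatorname{dist}(t_l,2\rho\mathbb Z)\ge\rho/2$, and $\lfloor t_l/(2\rho)\rfloor$ determines $c_l$. For $\tau=2\rho,4\rho,\dots,4$, use (1) to compute
$$e_{l,\tau}=\operatorname{dist}(t_l,4\tau\mathbb Z)-\tau .$$
Its absolute value is the distance from $t_l$ to the odd multiples of $\tau$, which is at least $\rho/2$. It is positive exactly when the binary digits of $t_l$ of weights $\tau$ and $2\tau$ differ. The digit of weight $8$ is zero, so a Boolean circuit of size $\operatorname{poly}(k,J)$ recovers $c$ from these signs.

*Boolean computation.* Read positive numbers as true and negative numbers as false. Replace AND, OR and NOT by $\min$, $\max$ and negation, and Boolean constants by $\pm1$. On the inputs $e_{l,\tau}$ and $\theta$, every wire of a Boolean circuit then has the correct sign, magnitude at least $\rho/2$, and gain $O(1)$. Applying $y\mapsto\max(0,\min(\rho/2,y))$ to a wire gives exactly $\rho/2$ times its bit.

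*Division.* Write $(1+\alpha(c,\theta))/2=A/Q$ with integers $0\le A\le Q$, and choose $n$ with $2^{n-1}<Q\le2^n$. Let the Boolean circuit output the digits of
$$A/2^n=\sum_{i=0}^{R'}A_i2^{-i}\qquad\text{and}\qquad1-Q/2^n=\sum_{i=2}^{R'}Q_i2^{-i},$$
where $R'=R+2$. Form a loop gate with the following arguments:

- $y_0=2\sum_i2^{-i}(\rho/2)A_i$;
- $(\rho/2)Q_i$ with weight $2^{-i}$, for $2\le i\le R'$;
- $0$ with weight $2^{-R'}$.

The weights sum to $1/2$. For $0\le y\le\rho/2$ we have $\min(y,(\rho/2)Q_i)=Q_iy$, so on this interval the loop equation reads
$$y=\frac\rho2\cdot\frac{A}{2^n}+\Big(1-\frac{Q}{2^n}\Big)y .$$
Hence its unique solution is $y=(\rho/2)A/Q$. The circuit outputs $4y-\rho=\rho\,\alpha(c,\theta)$, with gain $O(1)$. ∎

### Proof of Lemma 2

We suppress $\theta$. Define $\psi_0=\varphi$ and $\psi_{j+1}=|\psi_j|-2^{-j-1}$. Each $\psi_j$ is $1$-Lipschitz, and $|\psi_j|\le2^{-j}$ on $[-1,1]^k$.

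Fix $j<J$ and a sign $\sigma$. On every grid, of any scale $\rho$, take the table that is $1$ where $\sigma\psi_j(c)\ge\rho$ and $0$ elsewhere. Let $U_{j,\sigma}$ be $16$ times the maximum of all their masks. It is nonnegative and has gain $O(1)$. It also has the following two properties.

- If $U_{j,\sigma}(w)>0$, then $\sigma\psi_j(w)>0$. Indeed, $w$ is within $\rho/2$ of a point $c$ with $\sigma\psi_j(c)\ge\rho$.
- If $\sigma\psi_j(w)\ge2^{1-J}$, then $U_{j,\sigma}(w)\ge\sigma\psi_j(w)$. To see this, choose a scale with $2\rho\le\sigma\psi_j(w)<4\rho$ and a grid point within $\rho/4$ of $w$. The table is $1$ at that point, so the mask is at least $\rho/4$.

Put $V_j=U_{j,+}-U_{j,-}$. At each $w$, one of two cases holds. Either $\operatorname{med}(-|\psi_j|,|\psi_j|,V_j)=\psi_j$, or $V_j$ lies between $0$ and $\psi_j$ and $|\psi_j|<2^{1-J}$. In both cases $V_j$ is within $2^{1-J}$ of a number $V'_j$ with
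$$\operatorname{med}(-|\psi_j|,|\psi_j|,V'_j)=\psi_j .$$

Now set $g_J=0$ and, for $j=J-1,\dots,0$,
$$a_j=g_{j+1}+2^{-j-1},\qquad g_j=\operatorname{med}(-a_j,a_j,V_j).$$
We have $a_j-|\psi_j|=g_{j+1}-\psi_{j+1}$, and the median is $1$-Lipschitz. Therefore
$$|g_j-\psi_j|\le\max\big(|g_{j+1}-\psi_{j+1}|,\ 2^{1-J}\big).$$
Since $|\psi_J|\le2^{-J}$, we obtain $|g_0-\varphi|\le2^{1-J}$.

A median is built from min and max gates, so $\gamma(g_j)\le\max(\gamma(g_{j+1})+2^{-j-1},\gamma(V_j))$. Hence $\gamma(g_0)\le1+\max_j\gamma(V_j)=O(1)$. The circuit uses $2J(J+1)4^k$ masks, each of size $O(T)+\operatorname{poly}(k,J,R)$. ∎

### Proof of Proposition 3

Put $H=d!\,2^{d\beta}$ and $D=2H^2$. Let $J$ be the least integer with $2^J\ge32D(8D)^d$, and put $\varepsilon=2^{2-J}$. Note that $J=\operatorname{poly}(d,\beta)$.

A *list* is a sequence of at most $d$ rational vectors in $[-2,2]^d$, each with a common denominator at most $2^J$. Lists of a given length are encoded by strings $\theta\in\{-1,1\}^p$ of a fixed length $p=\operatorname{poly}(d,\beta)$. A list determines a face $F_\theta$ of $P$: maximize the first vector over $P$, the second over the resulting face, and so on. For $I\subseteq\{1,\dots,d\}$, we regard $\mathbb R^I$ as a subspace of $\mathbb R^d$.

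**Claim.** *For each $I$ there is a circuit $C_I$ without constants such that*
$$C_I(u,t\theta)=h_{F_\theta}(u)$$
*whenever $u\in\mathbb R^I$, $t\ge\|u\|$, and $\theta$ encodes a list of length $d-|I|$.*

The circuit of the proposition is $C_{\{1,\dots,d\}}$, whose list is empty. We construct $C_I$ by induction on $|I|$, and estimate its gain and size afterwards. For $I=\emptyset$, take the empty linear combination.

Let $I\ne\emptyset$. For the moment we allow constants and assume that $\theta$ itself is an input. Fix $j\in I$ and a sign $\sigma$, and let $e_j$ be the $j$-th unit vector. Put $I'=I\setminus\{j\}$, $F=F_\theta$, and
$$\varphi(w)=h_F(\sigma e_j+w),\qquad w\in\mathbb R^{I'}.$$
By the hypothesis on $P$, the function $\varphi$ is $1$-Lipschitz and bounded by $1$ on $[-1,1]^{I'}$. Steps 1–3 compute it exactly on this cube.

*Step 1: approximation.* Apply Lemma 2 and subtract $2^{1-J}$. This gives a circuit $g$ of gain $O(1)$ with
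$$0\le\varphi-g\le\varepsilon\quad\text{on }[-1,1]^{I'}.\tag{2}$$

*Step 2: good grid points.* Consider a grid of scale $\rho\ge4\varepsilon$. Call its point $c$ *good* if there are an integer $q$ and a point $z$ with
$$1\le q\le\frac1{D\rho},\qquad z\in q^{-1}\mathbb Z^{I'},\qquad\|z-c\|\le\rho/2 .$$
These conditions form an integer linear system in the at most $d$ unknowns $(q,qz)$. For good $c$, let $z$ be the solution returned by (F3). Let $\theta'$ encode the list of $\theta$ extended by $\sigma e_j+z$, and put $F'=F_{\theta'}$.

Every $w$ in the cell of $c$ satisfies $\|w-z\|\le\rho$. We claim that it also satisfies
$$\varphi(w)=\varphi(z)+h_{F'}(w-z).\tag{3}$$
Let $v$ be a vertex of $F'$, and let $v'$ be a vertex of $F$ outside $F'$. By (F1), the positive number $(v-v')\cdot(\sigma e_j+z)$ is at least $1/(qH^2)$. On the other hand,
$$|(v-v')\cdot(w-z)|\le2\rho\le\frac1{qH^2}.$$
So the maximum defining $\varphi(w)$ is attained on $F'$, which proves (3).

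Moreover, every $w\in[-1,1]^{I'}$ lies within $\rho/4$ of a good point of some grid of some scale $\rho\ge4\varepsilon$. Indeed, apply (F2) with $Q=8D$ to obtain $q$ and $z$, and choose the power of two $\rho$ with $1/(2Dq)<\rho\le1/(Dq)$. Then $\rho\ge4\varepsilon$ by the choice of $J$, and $\|w-z\|\le1/(8Dq)\le\rho/4$. Thus any grid point of scale $\rho$ within $\rho/4$ of $w$ is good.

*Step 3: exact correction.* Fix a grid $\Gamma=\rho(a+2\mathbb Z^{I'})$ with $\rho\ge4\varepsilon$. Suppose $w\in[-1,1]^{I'}$ lies in the cell of a good point $c$. Circuits of gain $O(1)$ that do not depend on $c$ provide the following quantities:

- the coordinates $w_l-c_l=\operatorname{dist}(w_l-\rho a_l+\rho/2,\ 2\rho\mathbb Z)-\rho/2$, by (1);
- the coordinates of $c-z$ and of $\rho\theta'$, by Lemma 1;
- the residue $\kappa\in[0,2\varepsilon)$ of $\varphi(z)$ modulo $2\varepsilon$, by Lemma 1.

Lemma 1 applies because all the numbers looked up have magnitude at most $\rho$. Define
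$$Y_\Gamma=\operatorname{dist}\big(\kappa+C_{I'}(w-z,\rho\theta')-g(w),\ 2\varepsilon\mathbb Z\big),$$
computed by (1).

In the cell of a good point, the first argument of $\operatorname{dist}$ lies in $[-8,8]$. By the induction hypothesis and (3), it is congruent to $\varphi(w)-g(w)$ modulo $2\varepsilon$. So (2) gives $Y_\Gamma=\varphi(w)-g(w)$ there.

Let $M_\Gamma$ be the mask of the good points. It vanishes outside their cells. Hence $\min(M_\Gamma,Y_\Gamma)\le\varphi-g$ on the whole cube, whatever $Y_\Gamma$ computes outside those cells. Equality holds within $\rho/4$ of a good point, because there $M_\Gamma\ge\rho/4\ge\varepsilon$. By Step 2,
$$\varphi=g+\max_\Gamma\min(M_\Gamma,Y_\Gamma)\quad\text{on }[-1,1]^{I'},\tag{4}$$
where $\Gamma$ ranges over all grids of scale at least $4\varepsilon$.

*Step 4: removing the normalization.* Write $\varphi_{j,\sigma}$ for the function just computed. For $u\in\mathbb R^I$ with $\|u\|=1$,
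$$h_F(u)=\max_{j,\sigma}\big(\varphi_{j,\sigma}(u|_{I\setminus\{j\}})-(1-\sigma u_j)\big).\tag{5}$$
Each term is at most $h_F(u)$ because $h_F$ is $1$-Lipschitz, and equality holds when $u_j=\sigma$.

Given a general input $(u,t\theta)$ with $t\ge\|u\|$, compute $N=\|u\|$ and $N\theta_i=\operatorname{med}(-N,N,t\theta_i)$. These have gain $1$. Feed $(u,N\theta)$ to the circuit for (5), with every constant $c$ replaced by $cN$. This changes no gain. If $N>0$, the output is $N\,h_F(u/N)=h_F(u)$. If $N=0$, the output is $0$. This defines $C_I$ and proves the claim.

*Gain.* Let $G_k$ be the largest gain of $C_I$ over $|I|=k$. The inputs of each recursive call have gain $O(1)$. The maxima in (4) and (5) do not increase the gain, regardless of how many arguments they have. So $G_k\le c_0(G_{k-1}+1)$ for an absolute constant $c_0$. Since $G_0=0$, we get $G_d\le2^{Cd}$ for an absolute integer $C$.

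*Size.* Each table entry requires at most one call to (F3), one evaluation of $\varphi$ at a rational point of $\operatorname{poly}(d,\beta)$ bits, and some rational arithmetic.

An evaluation of $\varphi$ consists of at most $d$ linear programs. Each is over $P$, together with equations fixing the previous optima. Every optimum is attained at a vertex of $P$, so it has $\operatorname{poly}(d,\beta)$ bits. By (F4), the programs take $\operatorname{poly}(d,\beta)$ steps and oracle calls. An oracle call is answered by a Boolean circuit of size $n\operatorname{poly}(d,\beta)$ that scans the inequalities. Hence every table has cost
$$\big(n\,d^{O(d)}\beta^{O(1)},\ \operatorname{poly}(d,\beta)\big).$$

The circuit $C_I$ therefore consists of at most $2d(J+1)4^d$ circuits of the previous level, together with $n\,d^{O(d)}\beta^{O(1)}$ further gates and wires. Over $d$ levels this gives size $n\,(2^d\beta)^{O(d)}$.

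Finally, all coefficients and constants are dyadic numbers of $\operatorname{poly}(d,\beta)$ bits, and linear gates have $\operatorname{poly}(d,\beta)$ arguments. A path through the circuit meets $O(dJ)$ linear gates other than negations. So all gains are dyadic numbers of $\operatorname{poly}(d,\beta)$ bits. Every step of the construction is explicit, which gives the bound on the running time. ∎
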